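\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Reg}{\operatorname{Regret}_T}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Chance-Constrained LLM Routing:\\ Stricter Reliability Lowers the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a router that learns a logistic preference model online and must,
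with probability $1-\delta$, satisfy the user on a $1-\epsilon$ fraction of
$T$ requests. The known bound on its cost regret against a stationary oracle is
$\widetilde{\mathcal O}((d+\sqrt{\log(1/\delta)})\sqrt T/(\kappa\gamma))$,
where $d$ is the dimension, $\kappa$ is the smallest slope of the link, and
$\gamma$ is the margin of a fallback model. Under the same assumptions, and
likewise for large $T$, we obtain
$\mathcal O(\delta^{\Omega(1/D)}\sqrt{D\epsilon T}/\gamma)$ with $K$ models,
where $D=d\min\{d,\log(K/\epsilon)\}$. The bound contains neither $\kappa$ nor
$\log T$, and it decreases as the reliability requirement tightens. Lower
bounds show that the rate $\sqrt{D\epsilon T}/\gamma$ and the threshold
$\log(1/\delta)\asymp D$ at which the decrease begins are optimal up to
universal constants when $\epsilon\ge0.01$ or $K\ge1/\epsilon$. They also show
that the decrease is at most polynomial in $\delta$.
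\end{abstract}

\section{Introduction}

A service with access to several large language models (LLMs) can save money by
sending each request to the cheapest model that is likely to answer it well
\cite{frugal,routellm}. The right choice varies between users and has to be
learned from their feedback. Anjarlekar, Etesami and Srikant \cite{aes} cast
this task as a logistic contextual bandit with a reliability requirement. If
$Y_t\in\{0,1\}$ records whether response $t$ was satisfactory, the router must
guarantee
\begin{equation}
\Prob\Big(\sum_{t=1}^TY_t\ge(1-\epsilon)T\Big)\ge1-\delta .
\label{eq:chance}
\end{equation}
They assume a fallback model whose satisfaction probability exceeds
$1-\epsilon$ by a margin $\gamma$. For large $T$, their primal-dual router meets
\eqref{eq:chance}, and its cost exceeds that of the best stationary policy
meeting \eqref{eq:chance} by at most
\begin{equation}
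\widetilde{\mathcal O}\bigg(\frac{(d+\sqrt{\log(4/\delta)})\sqrt T}{\kappa\gamma}\bigg).
\label{eq:old}
\end{equation}

This bound suggests that reliability makes learning more expensive. Measured
against the same oracle, the opposite is true. A stationary policy cannot react
to outcomes, so it must leave about
$\Phi^{-1}(1-\delta)\sqrt{\epsilon(1-\epsilon)T}$ of its permitted failures
unused on average. A router that watches its failure count can manage with a
reserve that does not grow with $T$. It can spend the difference on learning.

The difficulty is that the reserve is counted in failures, while regret is
counted in cost. The exchange rate between the two is the optimal dual
variable, which is unknown and may be zero. Our router therefore caps its dual
variable and scales all exploration by the cap. The cap starts very small,
doubles when failures accumulate, and halves when they do not. We show that it
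rarely climbs far above the true exchange rate, so that most of the price of
learning is paid in failures.

Our contributions are the following.
\begin{itemize}
\item We give a router whose regret decreases polynomially in $\delta$. The
bound also removes $1/\kappa$ and all factors of $\log T$ from \eqref{eq:old},
gains a factor $\sqrt\epsilon$, and replaces $d$ by $\sqrt{d\log(K/\epsilon)}$
when that is smaller.
\item We show that the router meets \eqref{eq:chance} at every horizon at which
this can be guaranteed at all, even if the logistic model is wrong.
\item We prove lower bounds for all routers that meet \eqref{eq:chance}. Up to
the difference between $\log K$ and $\log(K/\epsilon)$, they match both our rate
and the reliability level at which regret starts to fall. The exact exponent of
$\delta$ beyond that level remains open.
\end{itemize}

\begin{table}[t]
\centering
\caption{Regret under \eqref{eq:chance} for large $T$, in units of
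$\sqrt T/\gamma$ and up to universal constants. Here
$D=d\min\{d,\log(K/\epsilon)\}$ and $D_0=d\min\{d,\log K\}$.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
Result & Bound & Range of $\delta$\\
\midrule
Upper bound of \cite{aes} & $\kappa^{-1}(d+\sqrt{\log(4/\delta)})\operatorname{polylog}T$ & all\\
Upper bound, Theorem~\ref{thm:main} & $\sqrt{D\epsilon}\;\delta^{c_1/D}$ & all\\
Lower bound, Theorem~\ref{thm:lower} & $\sqrt{D_0\epsilon}$ & $\log(1/\delta)\le c_0D_0$\\
Lower bound, Theorem~\ref{thm:lower} & $\sqrt{D_0\epsilon}\;\delta^{192/\min\{d,K\}}$ & all\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{LLM routing with guarantees.}
SLARouter \cite{sla} uses a virtual queue to control expected satisfaction under
sparse feedback. The closest work is \cite{aes}, from which we take the problem,
the benchmark, the pilot estimator and the primal-dual template.
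Table~\ref{tab:comparison} compares the results.

\paragraph{Online learning with constraints.}
Contextual bandits with cumulative constraints have been studied for linear
models \cite{agrawal}, logistic models \cite{listoltz} and regression oracles
\cite{slivkins,benyahmed}. The worst-case guarantees there are of order
$\widetilde{\mathcal O}(\sqrt T)$ against a benchmark constrained in
expectation, and they do not improve as $\delta$ shrinks. Exchanging regret for
violation is a theme of \cite{mahdavi}. Chzhen et al.\ \cite{chzhen} adapt to
the unknown dual variable by doubling a step size after an overshoot. Our cap
follows this idea, but it also moves down, which keeps its expectation small.
Reverting to a safe action when a budget runs low comes from conservative
bandits \cite{wu,du}. Aggarwal \cite{aggarwal} derives an exponential tradeoff
between regret and violation from a two-point test, in the spirit of our second
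lower bound.

\paragraph{Logistic and linear bandits.}
Faury et al.\ \cite{faury} and Abeille et al.\ \cite{abeille} remove $1/\kappa$
from the leading term of unconstrained regret by weighting observations with the
local slope. With finitely many arms, $\widetilde{\mathcal O}(\sqrt{dT})$ regret
is known under a context diversity assumption \cite{jun}, and without it at the
price of a factor $1/\kappa$ \cite{bae}. Following Bae and Lee \cite{bae}, we
correct a pilot estimate by one Newton step. Making the design independent of
the outcomes goes back to Auer \cite{auer}, and building it from reward-free
bonuses appears in \cite{ruan,zanette}. Gopalan \cite{gopalan} avoids
logarithmic factors for unconstrained linear bandits on a compact action set.

\section{Problem Formulation}

We use the setting of \cite{aes}, written in terms of the failures $Z_t:=1-Y_t$.

\subsection{Online Routing Model}

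In round $t\in[T]$, a prompt $p_t$ is drawn from an unknown distribution
$\mathsf P$, independently of the past. The router sees $p_t$, selects one of
$K\ge2$ models $a_t\in\mathcal A$, pays a known cost $c(a_t)\in[0,1]$, and
observes $Y_t$. A feature map $\phi(p,a)\in\mathbb R^d$ is known, and we write
$x_t:=\phi(p_t,a_t)$.

\subsection{User Satisfaction Model}

Given the past, $p_t$ and $a_t$, a failure occurs with probability
$f(p_t,a_t)$. For every model other than the fallback,
\[
f(p,a)=1-\mu(\phi(p,a)^\top\theta^*),\qquad \mu(y):=(1+e^{-y})^{-1}.
\]

\begin{assumption}[Boundedness]
\label{ass:bounded}
There are known $L,S>0$ with $\|\phi(p,a)\|_2\le L$ and $\|\theta^*\|_2\le S$.
\end{assumption}

\begin{assumption}[Fallback]
\label{ass:fallback}
One model $\tilde a$ has $f(p,\tilde a)=1-\nu$ for all $p$, where
$\nu>1-\epsilon$ is known.
\end{assumption}

We set $\phi(p,\tilde a):=0$, so fallback rounds do not affect any estimator.
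Let $\kappa:=\mu'(LS)$ and $\gamma:=\nu-(1-\epsilon)$. In terms of the slack
factor $\xi$ of \cite{aes}, $\gamma=(1-\xi)\epsilon$.

\subsection{Chance Constraint and Stationary Contextual Oracle}

Fix $\epsilon,\delta\in(0,1/2)$. Constraint \eqref{eq:chance} says that
$\Prob(\sum_tZ_t>\epsilon T)\le\delta$. Let $z:=\Phi^{-1}(1-\delta)>0$, where
$\Phi$ is the standard normal distribution function. Since
$\Phi'(z+1)\le\delta\le e^{-z^2/2}$,
\begin{equation}
z^2/2\le\log(1/\delta)\le z^2+2.
\label{eq:z}
\end{equation}
For a stationary policy $\pi$ and a function $\psi(p,a)$, let $\psi(\pi)$ be the
mean of $\psi$ under $p\sim\mathsf P$ and $a\sim\pi(\cdot\mid p)$. Define
$\OPT(y):=\inf\{c(\pi):f(\pi)\le y\}$. The oracle is the cheapest stationary
policy that satisfies \eqref{eq:chance}.

\begin{lemma}[Oracle Reserve; {\cite[Lemma A.1 and Corollary A.2]{aes}}]
\label{lem:reserve}
Let $b_T$ solve $\Prob(\Bin(T,b_T)>\epsilon T)=\delta$. A stationary policy
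satisfies \eqref{eq:chance} if and only if $f(\pi)\le b_T$. Moreover,
\[
\Delta_T:=T(\epsilon-b_T)=(z+o(1))\sqrt{\epsilon(1-\epsilon)T}.
\]
\end{lemma}

Indeed, the failure count of $\pi$ is $\Bin(T,f(\pi))$. Its tail increases with
$f(\pi)$, and the expansion follows from the central limit theorem.

\subsection{Cost Regret}

\begin{definition}[Cumulative Cost Regret]
$\Reg:=\E\sum_{t=1}^Tc(a_t)-T\OPT(b_T)$.
\end{definition}

By Lemma~\ref{lem:reserve}, this is the regret studied in \cite{aes}.
Throughout, ``for large $T$'' means for all $T\ge T_0(d,L,S,\epsilon,\nu,\delta)$.
In the proofs, asymptotic notation in $T$ may depend on these six parameters but
on nothing else. The constants $C,C_1,c_0,c_1,c_2$ are universal and positive.

\section{Shielded Capped-Queue Router}
\label{sec:algorithm}

The router has three layers.
\begin{enumerate}
\item An \emph{attempt} is a primal-dual learner that starts without data and
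keeps its queue below a cap $\Lambda$.
\item An outer loop runs attempts one after another and adjusts the cap.
\item A \emph{shield} hands all remaining rounds to the fallback if
\eqref{eq:chance} is in danger.
\end{enumerate}
Let $\chi:=\min\{d,\log(K/\epsilon)\}\in[1,d]$, $D:=d\chi$ and $C_1:=3500$.
The parameters are
\begin{equation}
\begin{gathered}
\ell:=\max\Big\{1,\Big\lfloor\frac{z^2}{(544C_1)^2D}\Big\rfloor\Big\},\qquad
n:=\lceil T/\ell\rceil,\qquad \rho:=C_1\sqrt{D\epsilon n},\\
b:=b_T+68\ell\rho/T,\qquad \Lambda_{\min}:=2^{-\ell}/\gamma,\qquad r:=T^{-1/8}.
\end{gathered}
\label{eq:params}
\end{equation}
The target failure rate $b$ is looser than the oracle's rate $b_T$.

\begin{algorithm}[t]
\caption{Shielded Capped-Queue Router}
\label{alg:router}
\begin{algorithmic}[1]
\STATE Set the parameters by \eqref{eq:params}, and let $\Lambda\leftarrow\Lambda_{\min}$.
\WHILE{rounds remain}
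\STATE Start an attempt: discard all training data and set $W\leftarrow L^2I_d$.
\REPEAT
\STATE If the shield test \eqref{eq:shield} holds, use $\tilde a$ in all remaining rounds and stop.
\STATE If an epoch $j$ begins, compute $F_j$, $\widehat f_j$ and $w_j$, and reset the queue to $0$.
\STATE Observe $p_t$. Probe if $p_t\notin F_j$, and otherwise select $a_t$ by \eqref{eq:select}.
\STATE Observe $Y_t$ and update the queue by \eqref{eq:queue}.
\UNTIL{the sum of $Z_t-b$ over the attempt exceeds $16\rho$ (an \emph{abort}), or the attempt has lasted $n$ rounds, or $t=T$}
\STATE After an abort set $\Lambda\leftarrow2\Lambda$. Otherwise set $\Lambda\leftarrow\max\{\Lambda/2,\Lambda_{\min}\}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Learning User Satisfaction}

An attempt is divided into epochs $j=0,1,\dots$ of lengths
$n_j:=2^j\lceil T^{1/4}\rceil$. Let $W_j$ be the value of the matrix $W$ when
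epoch $j$ begins. The \emph{familiar} prompts are
\[
F_j:=\{p:\max_a\|\phi(p,a)\|_{W_j^{-1}}\le r\},\qquad F_{-1}:=\emptyset.
\]
If $p_t\notin F_j$, the round is a \emph{probe}: the router selects a model
maximizing $\|\phi(p_t,a)\|_{W^{-1}}$ and adds $x_tx_t^\top$ to $W$. Hence
$F_{j-1}\subseteq F_j$. The other rounds of epoch $j$ are its \emph{main rounds}
and form the set $I_j$.

When epoch $j$ begins, the router computes a pilot estimate
$\widetilde\theta_j$. It minimizes, over $\|\theta\|_2\le S$, the logistic loss
on all data of the attempt plus $L^2\|\theta\|_2^2/2$. Put
$h_j(x):=\mu'(x^\top\widetilde\theta_j)$. For the $i$th round of the epoch, and
with $x=\phi(p,a)$, define
\[
V_{j,i}:=rW_j+\sum_t h_j(x_t)x_tx_t^\top,\qquad
u_{j,i}(p,a):=\one\{p\in F_j\}\,h_j(x)\|x\|^2_{V_{j,i}^{-1}},
\]
where the sum covers the main rounds among the first $i-1$ rounds of the epoch.
Note that $0\le u_{j,i}\le r\le1$.

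\subsection{Corrected Satisfaction Estimates}

For $j\ge1$, let $U_j$ and $w_j$ be the final values of $V_{j-1,i}$ and
$u_{j-1,i}$, that is, their values at $i=n_{j-1}+1$. The pilot is corrected by
one Newton step:
\[
\widehat\theta_j:=\widetilde\theta_j+U_j^{-1}\sum_{t\in I_{j-1}}
\big(Y_t-\mu(x_t^\top\widetilde\theta_j)\big)x_t .
\]
We set $w_0:=0$ and $\widehat\theta_0:=\widetilde\theta_0$. For $a\ne\tilde a$,
the predicted failure probability is $\widehat f_j(p,a):=1-\mu(\widehat y)$,
where $\widehat y$ is the projection of $x^\top\widehat\theta_j$ onto
$[x^\top\widetilde\theta_j-\frac14,\,x^\top\widetilde\theta_j+\frac14]$. For the
fallback, $\widehat f_j(p,\tilde a):=1-\nu$.

\subsection{Model Selection, Capped Queue and Shield}

Let $\zeta_j:=\sqrt{\epsilon n_j\chi/d}$ and $\beta_{j,i}:=12\zeta_j\,i/n_j$. If
round $t$ is the $i$th round of epoch $j$ and is a main round, the router selects
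\begin{equation}
a_t=\argmin_a\Big[c(a)+\lambda_t\widehat f_j(p_t,a)
+\Lambda\zeta_jw_j(p_t,a)-\Lambda\beta_{j,i}u_{j,i}(p_t,a)\Big],
\label{eq:select}
\end{equation}
with ties broken in a fixed order. The third term penalizes models that the
previous epoch measured poorly. The fourth is a bonus for models that the
current epoch has not yet measured well. The queue follows
\begin{equation}
\lambda_{t+1}=\operatorname{Proj}_{[0,\Lambda]}
\Big(\lambda_t+\frac{\Lambda g_t}{\sqrt{\epsilon n_j}}\Big),\qquad
g_t:=\one\{p_t\in F_j\}\big(\widehat f_j(p_t,a_t)-b\big).
\label{eq:queue}
\end{equation}
Because the queue uses predictions, the selections within an epoch do not depend
on that epoch's outcomes.

Finally, let $N_t:=\sum_{s\le t}Z_s$ count failures from the start of the
horizon, and let $R(k,y):=\Prob(\Bin(k,1-\nu)>y)$. The shield fires before round
$t$ if
\begin{equation}
R(T-t,\ \epsilon T-N_{t-1}-1)>\delta,
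\label{eq:shield}
\end{equation}
that is, if one more failure would leave the fallback unable to finish reliably.

\section{Theoretical Guarantees}

We first analyze the router with the shield turned off.
Lemmas~\ref{lem:prediction}--\ref{lem:cap} refer to this run and hold for large
$T$, so that in particular $\epsilon-\gamma/4\le b_T\le\epsilon$ and
$b\le2\epsilon$. Statements about one attempt are conditional on everything
before it.

We use the following confidence bound \cite[Lemma 5.1]{aes}. It rests on the
self-normalized inequality of \cite{abbasi} and holds for any selection rule.
Let $\bar V_j:=L^2I_d+\sum x_tx_t^\top$, summed over the rounds of the attempt
before epoch $j$. With probability at least $1-T^{-3}$, for all $j$,
\begin{equation}
\|\widetilde\theta_j-\theta^*\|_{\bar V_j}\le\alpha
:=\frac1\kappa\Big[\tfrac12\sqrt{d\log(1+T/d)+2\log(2T^3)}+LS\Big].
\label{eq:pilot}
\end{equation}
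Let $\tau_j\le n_j$ be the number of rounds played in epoch $j$. Let
$\mathcal E_j$ be the event that $\tau_j\ge1$ and that \eqref{eq:pilot} holds for
epochs $0,\dots,j$. It is determined by the history $\mathcal H_j$ at the start
of epoch $j$. When the epoch is fixed, we index its rounds by
$i=1,\dots,\tau_j$. Put
\[
m_j:=4\epsilon n_j+16\rho+1,\qquad s_j:=m_j/\sqrt{\epsilon n_j}.
\]

The first lemma shows that the penalty in \eqref{eq:select} covers the prediction
error, apart from a term proportional to the failure probability. That term is
the source of the factor $\sqrt\epsilon$.

\begin{lemma}[Prediction Error]
\label{lem:prediction}
There are $\mathcal H_j$-measurable functions $\Gamma_j(p)\ge0$ with the
following properties.
\begin{enumerate}
\item On $\mathcal E_j$, $\widehat f_j(p,a)\le2f(p,a)$ for all $p\in F_j$ and all $a$.
\item On $\mathcal E_j$,
$|\widehat f_j-f|(p,a)\le\zeta_jw_j(p,a)+\Gamma_j(p)f(p,a)/\zeta_j$
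for all $p\in F_{j-1}$ and all $a$.
\item Let $a_i'$ be the router's selections, or draws from a stationary policy
$\pi$ with $f(\pi)\le b$. Then
$\E[\one_{\mathcal E_j}\sum_{i\le\tau_j}\Gamma_j(p_i)f(p_i,a_i')/\zeta_j]\le68\sqrt D\,s_j$.
\end{enumerate}
\end{lemma}

Next, we bound the total bonus. The usual elliptical potential argument would
lose a factor $\log T$ here.

\begin{lemma}[Total Bonus]
\label{lem:bonus}
Let $B_j:=\sum_{i\le\tau_j}\beta_{j,i}u_{j,i}(p_i,a_i)$. On $\mathcal E_j$,
$\E[B_j\mid\mathcal H_j]\le33\sqrt D\,s_j$.
\end{lemma}

Together, these lemmas give a guarantee that is proportional to the cap.

\begin{lemma}[Guarantee for One Attempt]
\label{lem:attempt}
For an attempt with cap $\Lambda\ge\Lambda_{\min}$, with sums taken over its rounds,
\[
\E\Big[\sum_t\big(c(a_t)-\OPT(b)\big)+\Lambda\Big(\sum_t(Z_t-b)\Big)_+\Big]\le\Lambda\rho .
\]
\end{lemma}

\subsection{Control of the Cap and the Shield}

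Let $H:=\max_{0\le t\le T}(N_t-b_Tt)$ be the peak excess of failures over the
oracle's rate in the unshielded run. The next lemma shows that an excess of order
$\ell\rho\asymp\sqrt{\ell D\epsilon T}$ buys a regret that is exponentially small
in $\ell$.

\begin{lemma}[Cost and Excess Failures]
\label{lem:cap}
The unshielded run satisfies
\[
\E\sum_{t=1}^Tc(a_t)-T\OPT(b_T)\le\frac{17\,\ell\,2^{-\ell}\rho}{\gamma},
\qquad
\E(H-136\ell\rho)_+\le4624\,\ell\,2^{-\ell}\rho .
\]
\end{lemma}

The shield adds cost only when this excess uses up the oracle's reserve.

\begin{lemma}[Shield]
\label{lem:shield}
If $R(T,\epsilon T)\le\delta$, the shielded router satisfies \eqref{eq:chance}.
For large $T$, the shield takes over at most $\frac4\gamma(H-\Delta_T+A)_+$
rounds, where $A:=2+\log(1/\delta)/\gamma$.
\end{lemma}

\subsection{Main Guarantee}

\begin{theorem}[Cost Regret and Satisfaction Guarantee]
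\label{thm:main}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:fallback},
Algorithm~\ref{alg:router} has the following properties.
\begin{enumerate}
\item It satisfies \eqref{eq:chance} at every horizon at which always using the
fallback does, and in particular for $T\ge\log(1/\delta)/(2\gamma^2)$. At any
other horizon, no router satisfies \eqref{eq:chance} on all instances.
\item For $T\ge T_0(d,L,S,\epsilon,\nu,\delta)$ and
$D=d\min\{d,\log(K/\epsilon)\}$,
\begin{equation}
\Reg\le C\,\delta^{c_1/D}\,\frac{\sqrt{D\epsilon T}}{\gamma}.
\label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The first part follows from the shield and does not use the logistic model. For
the second, $\ell\asymp1+\log(1/\delta)/D$ is chosen so that the excess
$136\ell\rho$ of Lemma~\ref{lem:cap} fits inside the reserve $\Delta_T$ whenever
$\ell>1$. The unshielded regret and the expected cost of the shield are then both
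$\mathcal O(\ell2^{-\ell}\rho/\gamma)$. The full proof is in
Appendix~\ref{app:main}.
\end{proof}

The slope $\kappa$ now enters only through $T_0$. This matters because
$\kappa\le\epsilon$ whenever a logistic model can reach the target $1-\epsilon$.
In that case \eqref{eq:main} improves on \eqref{eq:old} by a factor of order at
least $\epsilon^{-3/2}$, in addition to the gains in $d$, $\log T$ and $\delta$.

\begin{remark}
The decay in $\delta$ is relative to the chance-constrained oracle, whose own
cost can rise as $\delta$ falls. One can also compete with the cheaper benchmark
$T\OPT(\epsilon)$, which is constrained only in expectation. Take $\ell=1$ and
replace $b_T$ by $\epsilon$. Lemmas~\ref{lem:cap} and~\ref{lem:shield} then hold
with $\Delta_T=0$ and the same proofs. The router meets \eqref{eq:chance} and,
for large $T$, has expected cost at most
$T\OPT(\epsilon)+C\sqrt{D\epsilon T}/\gamma$.
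\end{remark}

\subsection{Lower Bounds}

\begin{theorem}[Regret Lower Bound]
\label{thm:lower}
Let $d\ge2$, $K\ge3$, $\mu(LS)>1-\epsilon$ and $D_0:=d\min\{d,\log K\}$. For
large $T$, every router that satisfies \eqref{eq:chance} on all instances with
these parameters has, on one of them,
\[
\Reg\ge c_2\frac{\sqrt{D_0\epsilon T}}{\gamma}\times
\begin{cases}
1&\text{if }\log(1/\delta)\le c_0D_0,\\
\delta^{192/\min\{d,K\}}&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The condition $\mu(LS)>1-\epsilon$ only says that the norm bounds allow a model
other than the fallback to beat the target. Suppose also that $\epsilon\ge0.01$,
or $K\ge1/\epsilon$, or $K\ge e^d$. Then $D_0\le D\le6D_0$, and the two theorems
give three conclusions. First, the minimax regret is
$\Theta(\sqrt{D\epsilon T}/\gamma)$ with universal constants whenever
$\log(1/\delta)\le\max\{10,c_0D_0\}$. Second, it is a vanishing fraction of this
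rate as $\log(1/\delta)/D\to\infty$. Third, for fixed $d$ it lies between two
positive powers of $\delta$ times this rate.

\section{Conclusion}

We showed that the reserve a stationary oracle must keep can pay for learning.
Worst-case regret stays at order $\sqrt{D\epsilon T}/\gamma$ until
$\log(1/\delta)$ is of order $D$, and then falls polynomially in $\delta$.

Two gaps remain. The exponent of $\delta$ is only known to lie between orders
$1/D$ and $1/\min\{d,K\}$. For few models and very small $\epsilon$, the upper
bound has $\log(K/\epsilon)$ where the lower bound has $\log K$. In addition, the
results concern rates: our constants and $T_0$ are large, and we report no
experiments.

\appendix
\section{Proofs}

We begin with two facts used repeatedly. By the end of epoch $j$, an attempt has
played fewer than $2n_j$ rounds, and the abort rule keeps
$\sum(Z_t-b)\le16\rho+1$. Since $b\le2\epsilon$, epoch $j$ contains at most
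$m_j$ failures. Optional stopping gives
\begin{equation}
\E\Big[\sum_{i\le\tau_j}f(p_i,a_i)\,\Big|\,\mathcal H_j\Big]\le m_j.
\label{eq:variance}
\end{equation}
The same bound holds for draws from a policy with $f(\pi)\le b$, because
$bn_j\le m_j$. Also, $m_j\ge4\epsilon n_j$ and the definition of $\zeta_j$ give
\begin{equation}
\sqrt{\epsilon n_j}\le s_j/4,\qquad \sqrt{m_j}\le s_j/2,\qquad
d\zeta_j\le\sqrt D\,s_j/4,\qquad \chi m_j/\zeta_j=\sqrt D\,s_j .
\label{eq:scales}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:prediction}}

Take $T$ large enough that $\alpha r\le1/8$, $\alpha\sqrt r+3\alpha^2r\le1$ and
$dr\le1$. The functions $\log\mu'$ and $\log(1-\mu)$ are $1$-Lipschitz, and
$\mu'\le1-\mu$. Let $k\le k'\le j$, $p\in F_k$ and $x=\phi(p,a)$. Since
$W_k\preceq\bar V_{k'}$, on $\mathcal E_j$ we have
\begin{equation}
|x^\top(\widetilde\theta_{k'}-\theta^*)|\le\alpha r\le1/8.
\label{eq:local}
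\end{equation}
Parts 1 and 2 are trivial for the fallback. For other models and $p\in F_j$,
\eqref{eq:local} gives $|\widehat y-x^\top\theta^*|\le3/8$, which proves part 1.
Set $\Gamma_0:=0$, and let $j\ge1$ from now on.

\paragraph{Step 1: Linearization.}
Let $\vartheta:=\widetilde\theta_j-\theta^*$. For $t\in I_{j-1}$, write
$h_t:=h_{j-1}(x_t)$ and $e_t:=Y_t-\mu(x_t^\top\theta^*)$. We omit fallback
rounds, for which $x_t=0$. By the mean value theorem,
$\mu(x_t^\top\widetilde\theta_j)-\mu(x_t^\top\theta^*)=\bar h_tx_t^\top\vartheta$,
and \eqref{eq:local} gives $|\bar h_t/h_t-1|\le e^{2\alpha r}-1\le3\alpha r$. Then
\[
U_j(\widehat\theta_j-\theta^*)=\sum_te_tx_t+rW_{j-1}\vartheta
+\Big(\sum_t(h_t-\bar h_t)x_tx_t^\top\Big)\vartheta .
\]
We have $rW_{j-1}\preceq U_j\preceq\bar V_j$, and the matrix in parentheses lies
between $-3\alpha rU_j$ and $3\alpha rU_j$. So the last two terms have
$U_j^{-1}$-norms at most $\alpha\sqrt r$ and $3\alpha^2r$.

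Let $\Psi:=U_j^{-1/2}\sum_te_tx_t$. Let $v_{p,a}$ be the unit vector in the
direction of $U_j^{-1/2}\phi(p,a)$, or zero if that vector is zero. With
$G(p):=\max_a\langle v_{p,a},\Psi\rangle^2$, we obtain
\begin{equation}
|x^\top(\widehat\theta_j-\theta^*)|\le\|x\|_{U_j^{-1}}\big(\sqrt{G(p)}+1\big).
\label{eq:logit}
\end{equation}

\paragraph{Step 2: Part 2.}
Let $p\in F_{j-1}$. The true logit lies in the projection interval, so
$|\widehat y-x^\top\theta^*|$ also obeys \eqref{eq:logit}. Every point $y$
between $\widehat y$ and $x^\top\theta^*$ is within $1/2$ of both
$x^\top\theta^*$ and $x^\top\widetilde\theta_{j-1}$. Hence
$\mu'(y)\le2\sqrt{h_{j-1}(x)f(p,a)}$, and
\[
|\widehat f_j-f|\le2\sqrt{w_jf}\,(\sqrt G+1)\le\zeta_jw_j+(2G+2)f/\zeta_j .
\]
This proves part 2 with $\Gamma_j:=2G+2$.

\paragraph{Step 3: Moments of the noise.}
Imagine that epoch $j-1$ is played to its end regardless of the stopping rule.
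This does not change $G$ on $\mathcal E_j\subseteq\mathcal E_{j-1}$. Condition on
a history $\mathcal H_{j-1}$ in $\mathcal E_{j-1}$ and on the prompts of epoch
$j-1$. The selections, $U_j$ and all $v_{p,a}$ are then fixed. The $e_t$ are
independent and centered, with variances at most $2h_t$. Therefore
$\E\Psi\Psi^\top\preceq2I_d$.

For a fixed unit vector $v$, the variable $X:=\langle v,\Psi\rangle$ is a sum of
independent terms bounded by $\|x_t\|_{U_j^{-1}}\le\sqrt r$. Since $\chi r\le1$
and $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{\pm\sqrt\chi X}\le e^{2\chi}$.
Using $y_+^2\le e^y$ and $\chi\ge1$,
\[
\E(X^2-32\chi)_+\le2\,\E(|X|-4\sqrt\chi)_+^2
\le2\,\E e^{\sqrt\chi|X|-4\chi}\le4e^{-2\chi}.
\]

\paragraph{Step 4: Part 3.}
Consider $\E[\one_{\mathcal E_j}\sum_iG(p_i)f(p_i,a_i')]$. If $\chi=d$, use
$G\le\|\Psi\|_2^2$, which is $\mathcal H_j$-measurable. By \eqref{eq:variance},
the expectation is at most $2dm_j$.

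If $\chi=\log(K/\epsilon)$, use $Gf\le32\chi f+(G-32\chi)_+$. The prompts of
epoch $j$ are independent of $G$. Summing the bound of Step 3 over the $K$ models
shows that the second term contributes at most $4\epsilon$ per round. The
expectation is thus at most $32\chi m_j+4\epsilon n_j\le33\chi m_j$.

In both cases, replacing $G$ by $\Gamma_j$ gives at most $68\chi m_j$, and
\eqref{eq:scales} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:bonus}}

Condition on a history $\mathcal H_j$ in $\mathcal E_j$, and drop the index $j$
from $\tau_j$, $B_j$, $\beta_{j,i}$, $u_{j,i}$ and $V_{j,i}$.

\paragraph{Step 1: The queue.}
Projection onto $[0,\Lambda]$ does not increase the distance to any
$\lambda\in[0,\Lambda]$. Expanding $(\lambda_{i+1}-\lambda)^2$ and summing gives,
for all such $\lambda$ simultaneously,
\begin{equation}
\sum_{i\le\tau}(\lambda-\lambda_i)g_i\le\Lambda Q,\qquad
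Q:=\frac{\sqrt{\epsilon n_j}}2+\frac{\sum_{i\le\tau}g_i^2}{2\sqrt{\epsilon n_j}}.
\label{eq:ogd}
\end{equation}
By Lemma~\ref{lem:prediction}, $g_i^2\le|g_i|\le2f(p_i,a_i)+b$. Hence
$\E\sum_{i\le\tau}g_i^2\le3m_j$ and $\E Q\le2s_j$.

\paragraph{Step 2: Earlier designs cover later selections.}
For $p\in F_j$, let $\pi_k(p)$ be the model that \eqref{eq:select} would select
in round $k$. Write $\psi[k]:=\int_{F_j}\psi(p,\pi_k(p))\,d\mathsf P(p)$. Let
$c':=c+\Lambda\zeta_jw_j$ and $g:=\widehat f_j-b$, neither of which changes
during the epoch. Since $\pi_i$ minimizes the score of round $i$ at every
familiar prompt, for all $i,k\le\tau$,
\[
c'[i]+\lambda_ig[i]-\Lambda\beta_iu_i[i]\le c'[k]+\lambda_ig[k]-\Lambda\beta_iu_i[k].
\]
Sum over all pairs $(i,k)$. The terms in $c'$ cancel. With $\bar\lambda$ the
average of $\lambda_1,\dots,\lambda_\tau$, we are left with
\begin{equation}
\frac1\tau\sum_{i,k\le\tau}\beta_iu_i[k]\le\sum_{i\le\tau}\beta_iu_i[i]
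+\frac1\Lambda\sum_{i\le\tau}(\bar\lambda-\lambda_i)g[i].
\label{eq:pairs}
\end{equation}
By \eqref{eq:ogd}, the last term is at most $Q+|M_1|+|M_2|$, where
\[
M_1:=\sum_{i\le\tau}(g[i]-g_i),\qquad
M_2:=\sum_{i\le\tau}\frac{\lambda_i}\Lambda(g[i]-g_i).
\]
These are stopped martingales with second moments at most $3m_j\le s_j^2$. So the
last term of \eqref{eq:pairs} has mean at most $4s_j$.

Define $\Sigma_i:=\sum_{k=i}^\tau u_i(p_k,a_k)$ and
$X:=n_j^{-1}\sum_{i\le\tau}\beta_i\Sigma_i$. For $i\le k$, the conditional mean
of $u_i(p_k,a_k)$ given the rounds before $k$ is $u_i[k]$, and those rounds
determine the event $\{k\le\tau\}$. In \eqref{eq:pairs}, drop the nonnegative
terms with $k<i$, use $\tau\le n_j$, and take expectations:
\begin{equation}
\E X\le\E B+4s_j.
\label{eq:cover}
\end{equation}

\paragraph{Step 3: A self-bounding inequality.}
We have $u\le2\log(1+u)$ on $[0,1]$. The matrix determinant lemma and the
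arithmetic-geometric mean inequality therefore give
\[
\sum_{k=i}^\tau u_k(p_k,a_k)\le2\log\frac{\det V_{\tau+1}}{\det V_i}
\le2d\log\Big(1+\frac{\Sigma_i}d\Big)
\le2d\log\frac{4n_j}i+\frac{i\,\Sigma_i}{2n_j}.
\]
The last step is $\log(1+y)\le\log y'+y/y'$ with $y'=4n_j/i\ge1$. Since
$\sum_{i\le n_j}\log(n_j/i)\le n_j$,
\[
B=\frac{12\zeta_j}{n_j}\sum_{i\le\tau}\sum_{k=i}^\tau u_k(p_k,a_k)
\le24(1+\log4)\,d\zeta_j+\frac X2\le58\,d\zeta_j+\frac X2 .
\]
As $B$ is bounded, \eqref{eq:cover} and \eqref{eq:scales} yield
$\E B\le116\,d\zeta_j+4s_j\le33\sqrt D\,s_j$. \qed

\subsection{Proof of Lemma~\ref{lem:attempt}}

Fix a stationary policy $\pi$ with $f(\pi)\le b$, and draw
$a_t^*\sim\pi(\cdot\mid p_t)$ with external randomness. It suffices to prove the
bound with $c(\pi)$ in place of $\OPT(b)$. Since the positive part is
subadditive, it is enough to bound $\E\sum_j\mathcal R_j$, where
\[
\mathcal R_j:=\sum_{i\le\tau_j}\big(c(a_i)-c(\pi)\big)
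+\Lambda\Big(\sum_{i\le\tau_j}(Z_i-b)\Big)_+ .
\]
By \eqref{eq:pilot}, epochs played outside $\mathcal E_j$ contribute at most
$(1+\Lambda)T^{-2}$ in expectation. We now work on $\mathcal E_j$, suppress the
argument $p_i$, and put $\iota_i:=\one\{p_i\notin F_{j-1}\}$.

\paragraph{Step 1: Realized failures.}
In every round,
\[
f(a_i)-b\le g_i+\zeta_jw_j(a_i)+\Gamma_jf(a_i)/\zeta_j+\iota_i .
\]
This is Lemma~\ref{lem:prediction} if $\iota_i=0$, and it follows from $f\le1$
otherwise. Let $M:=\sum_i(Z_i-f(a_i))$. Applying \eqref{eq:ogd} with
$\lambda\in\{0,\Lambda\}$ gives
\begin{equation}
\Lambda\Big(\sum_i(Z_i-b)\Big)_+\le\sum_i\lambda_ig_i+\Lambda(Q+|M|)
+\Lambda\sum_i\Big[\zeta_jw_j(a_i)+\frac{\Gamma_jf(a_i)}{\zeta_j}+\iota_i\Big].
\label{eq:realized}
\end{equation}

\paragraph{Step 2: Primal comparison.}
In a main round, compare $a_i$ with $a_i^*$ in \eqref{eq:select}, and then
replace $\widehat f_j(a_i^*)$ by $f(a_i^*)$. The error is bounded by
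Lemma~\ref{lem:prediction} if $\iota_i=0$, and by $1$ otherwise. This gives
\begin{align}
c(a_i)+\lambda_ig_i+\Lambda\zeta_jw_j(a_i)
&\le c(a_i^*)+\lambda_i(f(a_i^*)-b)
+\Lambda\big[2\zeta_jw_j(a_i^*)-\beta_{j,i}u_{j,i}(a_i^*)\big]\notag\\
&\quad+\Lambda\beta_{j,i}u_{j,i}(a_i)+\Lambda\Gamma_jf(a_i^*)/\zeta_j+(1+\Lambda)\iota_i .
\label{eq:primal}
\end{align}
In a probe, $g_i$, $w_j$ and $u_{j,i}$ vanish and $\iota_i=1$, so
\eqref{eq:primal} holds there too.

Given the earlier rounds, $c(a_i^*)+\lambda_i(f(a_i^*)-b)$ has mean at most
$c(\pi)$. Given $\mathcal H_j$, we have $\E Q\le2s_j$ and
$\E|M|\le\sqrt{m_j}\le s_j$. Combine \eqref{eq:realized} and \eqref{eq:primal}
with Lemma~\ref{lem:bonus} and two uses of part 3 of
Lemma~\ref{lem:prediction}. Since $3+33+2\cdot68=172$,
\begin{align}
\E[\one_{\mathcal E_j}\mathcal R_j]
&\le\Lambda\,\E\Big[\one_{\mathcal E_j}\sum_{i\le\tau_j}
\big(2\zeta_jw_j(\pi)-\beta_{j,i}u_{j,i}(\pi)\big)\Big]\notag\\
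&\quad+172\Lambda\sqrt D\,s_j+(1+2\Lambda)\,\E\sum_{i\le\tau_j}\iota_i .
\label{eq:epoch}
\end{align}

\paragraph{Step 3: Each bonus pays for the next penalty.}
On $\mathcal E_{j+1}$, the event $\mathcal E_j$ holds, $\tau_j=n_j$, and
$u_{j,i}\ge w_{j+1}$ pointwise for all $i$. Moreover,
\[
\sum_{i\le n_j}\beta_{j,i}\ge6\zeta_jn_j\ge4\sqrt2\,\zeta_jn_j=2\zeta_{j+1}n_{j+1}.
\]
Since $w_0=0$, the first terms on the right of \eqref{eq:epoch} have a
nonpositive sum over $j$.

\paragraph{Step 4: Unfamiliar prompts are rare.}
The matrix $W$ depends only on the prompts, so for an upper bound we may ignore
aborts. Call a round \emph{novel} if $\max_a\|\phi(p_t,a)\|_{W^{-1}}>r$ for the
current $W$. A novel round is a probe and multiplies $\det W$ by at least
$1+r^2$. As $W\preceq(1+T)L^2I_d$, there are at most $2dr^{-2}\log(1+T)$ novel
rounds.

During epoch $j-2$ we have $W\preceq W_{j-1}$. On every sample path, the
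conditional probability that a round of that epoch is novel is therefore at least
$\mathsf P(F_{j-1}^c)$. Thus, for $j\ge2$,
\[
n_j\,\E\,\mathsf P(F_{j-1}^c)=4n_{j-2}\,\E\,\mathsf P(F_{j-1}^c)\le8dr^{-2}\log(1+T).
\]
There are $\mathcal O(\log T)$ epochs, and the first two have
$\mathcal O(T^{1/4})$ rounds. So the expected sum of all $\iota_i$ is
$\mathcal O(T^{1/4}\log^2T)$.

\paragraph{Step 5: Combining.}
Only epochs with $n_j\le2n$ can be reached. Summing over them,
\[
\sum_js_j=\sum_j4\sqrt{\epsilon n_j}+\sum_j\frac{16\rho+1}{\sqrt{\epsilon n_j}}
\le20\sqrt{\epsilon n}+\mathcal O(T^{3/8}).
\]
Since $\ell\le1+z^2$, we have $1/\Lambda\le1/\Lambda_{\min}=\mathcal O(1)$ and
$n=\Omega(T)$. For large $T$, therefore,
\[
\E\sum_j\mathcal R_j\le\Lambda\big(3440\sqrt{D\epsilon n}+\mathcal O(T^{3/8})\big)\le\Lambda\rho .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cap}}

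\paragraph{Step 1: The exchange rate.}
The function $\OPT$ is convex and nonincreasing, and it takes values in $[0,1]$
on $[\epsilon-\gamma,\infty)$. Let $-\lambda^*\le0$ be a subgradient at $b$, so
that
\begin{equation}
\OPT(y)\ge\OPT(b)-\lambda^*(y-b)\qquad\text{for all }y.
\label{eq:subgradient}
\end{equation}
Taking $y=\epsilon-\gamma$ gives $\lambda^*\le2/\gamma$. Taking $y=f(\pi)$ gives
$c(\pi)-\OPT(b)\ge-\lambda^*(f(\pi)-b)$ for every stationary $\pi$.

Given the past, each round applies some stationary policy to a fresh prompt. By
optional stopping, every attempt satisfies
$\E\sum(c(a_t)-\OPT(b))\ge-\lambda^*\E(\sum(Z_t-b))_+$. If
$\Lambda\ge2\lambda^*$, Lemma~\ref{lem:attempt} then gives
$\E(\sum(Z_t-b))_+\le2\rho$. By Markov's inequality, such an attempt aborts with
probability at most $1/8$.

\paragraph{Step 2: The sum of the caps.}
The possible caps are $2^i\Lambda_{\min}$ with $i\ge0$. Let $\bar\Lambda$ be the
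smallest of them that is at least $2\lambda^*$. Then
$\bar\Lambda\le\max\{\Lambda_{\min},4\lambda^*\}\le8/\gamma$. Let $\Lambda_k$ be
the cap of attempt $k$. Call the attempt \emph{low} if $\Lambda_k\le\bar\Lambda$,
and \emph{high} otherwise.

At most $\ell$ attempts end without an abort, because $n\ge T/\ell$. Between two
aborts at the same cap, an attempt at twice that cap must end without an abort.
So each cap is used at most $\ell+1\le2\ell$ times, and
$\sum_{\rm low}\Lambda_k\le4\ell\bar\Lambda$.

A low attempt raises the cap by at most $\Lambda_k$. By Step 1, a high attempt
changes it by at most $(\frac18-\frac7{16})\Lambda_k=-\frac5{16}\Lambda_k$ in
conditional expectation. The total change is nonnegative, and there are at most
$T$ attempts. Hence $\frac5{16}\E\sum_{\rm high}\Lambda_k\le4\ell\bar\Lambda$, and
\begin{equation}
\E\sum_k\Lambda_k\le17\ell\bar\Lambda.
\label{eq:capsum}
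\end{equation}

\paragraph{Step 3: Cost.}
Sum Lemma~\ref{lem:attempt} over the attempts and apply \eqref{eq:capsum}:
\[
\E\sum_{t=1}^Tc(a_t)\le T\OPT(b)+68\ell\rho\lambda^*+17\ell\rho\Lambda_{\min}.
\]
By \eqref{eq:subgradient} with $y=b_T$, the first two terms sum to at most
$T\OPT(b_T)$. This proves the first claim.

\paragraph{Step 4: Excess failures.}
Let $2^J\Lambda_{\min}$ be the cap after the last attempt. There are at most
$\ell+J$ aborts, and hence at most $2\ell+J$ attempts. Within each attempt, every
partial sum of $Z_t-b$ is at most $16\rho+1\le17\rho$. Therefore
\[
H\le68\ell\rho+17\rho(2\ell+J)\le136\ell\rho+17\rho(J-2\ell)_+ .
\]
The final cap is at most $2\sum_k\Lambda_k$, so \eqref{eq:capsum} gives
$\E2^J\le272\,\ell\,2^\ell$. Since $y_+\le2^y$, we get
$\E(J-2\ell)_+\le272\,\ell\,2^{-\ell}$. This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:shield}}

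\paragraph{Step 1: The chance constraint.}
If the shield has not fired in rounds $1,\dots,t$, then
$R(T-t,\epsilon T-N_t)\le\delta$. For $t=0$ this is the hypothesis. For $t\ge1$
it holds because \eqref{eq:shield} failed and $N_t\le N_{t-1}+1$.

If the shield fires before round $t$, the conditional probability that
$N_T>\epsilon T$ is $R(T-t+1,\epsilon T-N_{t-1})\le\delta$. If it never fires,
then $R(0,\epsilon T-N_T)\le\delta<1$, which forces $N_T\le\epsilon T$. This
proves \eqref{eq:chance}.

\paragraph{Step 2: Rounds taken over.}
Couple the shielded and unshielded runs so that they agree until the shield
fires. Suppose it fires before round $t$, and let $k:=T-t$. Since
$1-\nu=\epsilon-\gamma$, Hoeffding's inequality gives
$R(k,\,k(\epsilon-\gamma/2)+A-2)\le\delta$. So \eqref{eq:shield} implies
\[
\epsilon T-N_{t-1}-1<k(\epsilon-\gamma/2)+A-2 .
\]
Substitute $N_{t-1}\le b_T(T-k)+H$ and use $\epsilon-b_T\le\gamma/4$. This gives
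$k\gamma/4<H-\Delta_T+A-1$. Hence the number $k+1$ of rounds taken over is at
most $\frac4\gamma(H-\Delta_T+A)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Always using the fallback satisfies \eqref{eq:chance} exactly when
$R(T,\epsilon T)\le\delta$, and then Lemma~\ref{lem:shield} applies. By
Hoeffding's inequality, this condition holds for
$T\ge\log(1/\delta)/(2\gamma^2)$. Conversely, if $\theta^*=0$, every model fails
with probability at least $1-\nu$. The failure count of any router then
stochastically dominates $\Bin(T,1-\nu)$, so the condition is necessary.

Each round taken over by the shield adds at most $1$ to the cost. By
Lemmas~\ref{lem:cap} and~\ref{lem:shield},
\[
\Reg\le\frac{(17+4\cdot4624)\,\ell\,2^{-\ell}\rho}{\gamma}
+\frac4\gamma\big(136\ell\rho-\Delta_T+A\big)_+ .
\]
For large $T$ we have $\ell\rho\le2C_1\sqrt{\ell D\epsilon T}$, and
Lemma~\ref{lem:reserve} gives $\Delta_T-A\ge\frac z2\sqrt{\epsilon T}$. If
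$z^2\ge(544C_1)^2D$, then $136\ell\rho\le\frac z2\sqrt{\epsilon T}$ and the last
term vanishes. Otherwise $\ell=1$ and the last term is at most $544\rho/\gamma$.
In both cases, for a universal constant $C'$,
\[
\Reg\le C'\sqrt\ell\,2^{-\ell}\frac{\sqrt{D\epsilon T}}\gamma
\le C'\,2^{-\ell/2}\frac{\sqrt{D\epsilon T}}\gamma .
\]
By \eqref{eq:z}, $\ell\ge\log(1/\delta)/((544C_1)^2D)-2$, which gives
\eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use standard hypercube and change-of-measure arguments
\cite[Chapters 15 and 24]{ls}. Because \eqref{eq:chance} may fail with
probability close to $1/2$, the hypercube argument needs a second moment.

\paragraph{Step 1: A family of instances.}
The fallback costs $1$, and all other models cost $0$. Choose positive $L_1<L$
and $S_1<S$ with $\mu(L_1S_1)=1-\epsilon$. Fix $M\ge\max\{32,z\}$, independent of
$T$, and let $\omega:=M\sqrt{\epsilon/T}$ and
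$\omega':=\omega/(\epsilon(1-\epsilon))$. For vectors
$v(p,a),\sigma\in[-1,1]^{d-1}$ with $|\langle v(p,a),\sigma\rangle|\le1$, and for
$a\ne\tilde a$, set
\[
\phi(p,a)=\big(L_1,\sqrt{\omega'}\,v(p,a)\big),\qquad
\theta^*=\big(S_1-\omega'/L_1,\ 2\sqrt{\omega'}\,\sigma\big).
\]
Assumption~\ref{ass:bounded} holds for large $T$, and Taylor expansion gives
\[
f(p,a)=\epsilon+\omega\big(1-2\langle v(p,a),\sigma\rangle\big)+\mathcal O(1/T).
\]
Write $\Prob_\sigma$ for the law of the interaction. For large $T$, the
Kullback--Leibler divergence between Bernoulli laws with two such means $f,f'$ is
at most $(f-f')^2/(f'(1-f'))\le2(f-f')^2/\epsilon$.

Let $\widetilde N$ be the number of fallback rounds, and let
$\mathcal N:=\{\widetilde N\ge M\sqrt{\epsilon T}/(4\gamma)\}$. Suppose every
prompt has a model with $\langle v,\sigma\rangle=1$. By Lemma~\ref{lem:reserve}
and $M\ge z$, the oracle then pays nothing for large $T$, and
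\begin{equation}
\Reg=\E_\sigma\widetilde N\ge\Prob_\sigma(\mathcal N)\,\frac{M\sqrt{\epsilon T}}{4\gamma}.
\label{eq:lowerregret}
\end{equation}

\paragraph{Step 2: A router not aligned with $\sigma$ needs the fallback.}
Set $v(p,\tilde a):=0$. Let $\bar v_t$ be the conditional mean of $v(p_t,a_t)$
given the rounds before $t$. As a function of the history, it does not depend on
$\sigma$. Define the alignment $\Xi:=\frac1T\sum_t\langle\bar v_t,\sigma\rangle$.

The variable $Z_t+(\gamma+\omega)\one\{a_t=\tilde a\}$ has conditional mean
$\epsilon+\omega-2\omega\langle\bar v_t,\sigma\rangle+\mathcal O(1/T)$. For large
$T$, its conditional variance is at most $4\epsilon+8\gamma^2\le8\epsilon$. By
Chebyshev's inequality, except with probability $128/M^2\le1/8$,
\[
N_T+(\gamma+\omega)\widetilde N\ge\epsilon T+\omega T(3/4-2\Xi)-\mathcal O(1).
\]
If also $N_T\le\epsilon T$ and $\Xi\le1/8$, then $\mathcal N$ occurs for large
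$T$. Since $\delta<1/2$,
\begin{equation}
\Prob_\sigma(\mathcal N)\ge3/8-\Prob_\sigma(\Xi>1/8).
\label{eq:needfallback}
\end{equation}

\paragraph{Step 3: The case $\log(1/\delta)\le c_0D_0$.}
Let $q:=\min\{d-1,\lfloor\log_2(K-1)\rfloor\}$, $m:=\lfloor(d-1)/q\rfloor$ and
$M:=10^{-4}q\sqrt m$. Then $mq\ge d/4$ and $q\ge\frac12\min\{d,\log K\}$, so
$mq^2\ge D_0/8$. By \eqref{eq:z} and $\log(1/\delta)>\log2$, a small enough
universal $c_0$ ensures $M\ge\max\{32,z\}$.

Use $m$ equally likely prompts, and give each its own block of $q$ coordinates.
Unused coordinates are zero. There is one model for each $a\in\{\pm1\}^q$, and
any further models are duplicates. The vector $v(p,a)$ equals $a/q$ on the block
of $p$ and is zero elsewhere. Draw $\sigma$ uniformly from $\{\pm1\}^{mq}$. Every
prompt then has a model with $\langle v,\sigma\rangle=1$.

Flipping one coordinate of $\sigma$ affects a single prompt, where it changes
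failure probabilities by $4\omega/q+\mathcal O(1/T)$. By the chain rule, the
divergence between the two laws is at most $33M^2/(mq^2)=33\cdot10^{-8}$. By
Pinsker's inequality, their total variation distance is at most $5\cdot10^{-4}$.

We can write $\Xi=\frac1{mq}\sum_i\psi_i\sigma_i$, where each $\psi_i\in[-1,1]$
is a function of the history alone. For $i\ne k$, pairing each $\sigma$ with its
flip at coordinate $i$ shows that
$|\E[\psi_i\psi_k\sigma_i\sigma_k]|\le5\cdot10^{-4}$. Since
$mq\ge q\sqrt m\ge32\cdot10^4$,
\[
\Prob(\Xi>1/8)\le64\,\E\,\Xi^2\le64\Big(\frac1{mq}+5\cdot10^{-4}\Big)\le\frac18 .
\]
By \eqref{eq:needfallback}, some $\sigma$ has $\Prob_\sigma(\mathcal N)\ge1/4$.
Now \eqref{eq:lowerregret} gives the claim.

\paragraph{Step 4: The case $\log(1/\delta)>c_0D_0$.}
Let $M:=z+32$. By \eqref{eq:z}, $c_0D_0\le M^2\le4\log(1/\delta)+2048$. Use a
single prompt and $k:=\min\{d,K\}-1$ models whose vectors $v$ are the basis
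vectors $\mathbf e_1,\dots,\mathbf e_k$. Any further models are duplicates.

Under $\sigma=0$ we have $\Xi=0$, so $\Prob_0(\mathcal N)\ge3/8$. For some $i$,
models with vector $\mathbf e_i$ are selected at most $T/k$ times in expectation
under $\Prob_0$. Passing to $\sigma=\mathbf e_i$ changes only their failure
probability, by $2\omega+\mathcal O(1/T)$. The data processing inequality and the
chain rule give
\[
\frac38\log\frac1{\Prob_{\mathbf e_i}(\mathcal N)}-\log2
\le\operatorname{KL}(\Prob_0\,\|\,\Prob_{\mathbf e_i})\le\frac{9M^2}k .
\]
Hence $\Prob_{\mathbf e_i}(\mathcal N)\ge2^{-8/3}e^{-24M^2/k}$, which is at least
a universal constant times $\delta^{96/k}\ge\delta^{192/\min\{d,K\}}$. Applying
\eqref{eq:lowerregret} with $\sigma=\mathbf e_i$ completes the proof. \qed

\end{document}
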